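# Dynamic Contours in Three Dimensions: A Linear Lower Bound for One-Sided Changes and an Irreducible Sampler on Cell Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's dynamic contour algorithm samples a simply connected object by adding a few pixels or removing a few pixels at each step. We call such changes one-sided, and ask how large they must be when the object is a topological ball confined to a three-dimensional image.

For an infinite family of image sizes, which includes nearly cubic images, we construct balls that admit no one-sided change of N/14000 voxels or fewer. Here N is the number of voxels in the image, and the changed voxels need not be near each other. The order N is optimal. The best earlier example known to us, due to Tancer, excludes changes of a single voxel.

The same bound holds when the objects are restricted to contractible cell complexes. For that representation we prove that local changes of two cells give an irreducible sampler, provided that one cell may be added while another is removed.

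## 1 Introduction

In Bayesian image analysis it is often known in advance that the object sought has no holes or handles. This knowledge can be built into the configuration space, and the posterior distribution can then be explored by a Markov chain that never leaves that space. The method is valid only if the chain can reach every configuration.

Storvik [15] developed this approach for contours in the plane. His convergence theorems for sampling and simulated annealing assume irreducibility. In his implementation, each step moves one to three pixels across the contour, all in the same direction. He suggests larger changes as a way to speed up convergence, and expects the theory to carry over to three dimensions without much difficulty. Chang and Fisher [4] give a later method for sampling shapes under topological constraints.

In the plane, changes of one pixel connect all configurations (see Baryshnikov and Onaran [2]). The corresponding question for balls in the unbounded cubic lattice is Pach's animal problem (O'Rourke [14]). For a bounded image, Tancer [16] constructed a ball to which no single voxel can be added and from which none can be removed. This leaves open whether changes of a few voxels, as in Storvik's algorithm, remove the obstruction.

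In this paper we show that they do not. For infinitely many image sizes, an irreducible algorithm that only adds or only removes in each step must be able to change a fixed fraction of the whole image at once. The result is in the spirit of Madras and Sokal [12], who proved that local length-conserving algorithms for self-avoiding walks are not ergodic. We also show that, for objects represented as cell complexes, the obstruction disappears when one cell may be exchanged for a nearby cell.

Section 2 describes the configuration spaces. Section 3 presents the lower bound, the construction behind it and the new algorithm. Section 4 applies the results to posterior distributions, and Section 5 gives a summary. Proofs are in the appendix.

## 2 Background

An image is a rectangular box of $N$ voxels. Voxels of the object are *black*. All others, including those outside the image, are *white*. The analogue of Storvik's configuration space is

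$$(1)\qquad \Omega=\{A:\ A \text{ is a set of image voxels whose union is homeomorphic to a closed 3-ball}\}.$$

A change from $A$ to $A'\ne A$ is *one-sided* if $A\subset A'$ or $A'\subset A$. Its *size* is $|A\triangle A'|$.

An object may also be represented as a cell complex (Kovalevsky [10]). The *cells* are the vertices, unit edges, unit squares and unit cubes of $\mathbb Z^3$. A *complex* is a set of cells closed under taking faces. We identify each cell with the voxel of side $1/2$ centered at its barycenter. Two such voxels share a face exactly when one cell is a face of the other of codimension one.

The cells of an $n_1\times n_2\times n_3$ box then form an image of $(2n_1+1)\times(2n_2+1)\times(2n_3+1)$ voxels. For such an image, put

$$(2)\qquad \Omega_c=\{X:\ X \text{ is a contractible complex in the box}\}.$$

For a complex $X$, let $G_b$ be the graph of black vertices and black edges. Let $G_w$ be the graph of white cubes, two of which are joined when they share a white square. Write $\chi$ for the Euler characteristic. The following facts are standard. Part (b) is the well-composedness property of Latecki [11].

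**Lemma 1**

*(a) For a finite complex $X$ the following are equivalent: (i) $X$ is contractible; (ii) $G_b$ and $G_w$ are connected and $\chi(X)=1$; (iii) the voxels of $X$ form a ball. In particular, $\Omega_c\subset\Omega$.*

*(b) Let the object be any $A\in\Omega$, and let $\sigma\subset\tau$ be cells of the same color. Then they are joined by a chain of face-adjacent voxels of that color, all of which are cells between $\sigma$ and $\tau$.*

Balls from which it is hard to remove cubes go back to Furch [6] and Bing [3]. Tancer's example [16] consists of two mirror-image houses joined by a thin thread. Each house has a tunnel leading to a chamber, and the thread fills both. The tunnel and the thread follow two small box-filling paths without U-turns, found by computer.

We use this architecture, and its passage from complexes to voxels. The new ingredients are arbitrarily large paths with a much stronger property than the absence of U-turns, and a linking argument that handles changes of any size and shape.

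## 3 Changes needed for irreducibility

### 3.1 The lower bound

**Theorem 1** *Let $a,b,c\ge3$ be integers, and let the image have*

$$(3)\qquad N=(48a+7)\times(24b+3)\times(8c+7)$$

*voxels. There are at least $2^{abc}$ configurations $A\in\Omega_c$ such that every one-sided change from $A$ to another member of $\Omega$ has size greater than $abc$, and hence greater than $N/14000$. On the other hand, one-sided changes of size at most $N/2$ connect $\Omega$.*

Taking $b=2a$ and $c=6a$ gives an $n\times(n-4)\times n$ image, for which the necessary size of a change is of exact order $n^3$. Taking $c=3$ shows that 31 slices are already enough for a bound linear in $N$.

The next two subsections describe the configurations.

### 3.2 Paths without small closed sets

Let $D\subset\mathbb Z^3$ be finite. Let $v_0,\dots,v_{M+1}$ be a lattice path such that $v_1,\dots,v_M$ enumerate $D$ and the two ends lie outside $D$. A *labeling* gives $v_i$ the label $i$, and gives every other lattice point the label $0$ or $M+1$.

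The *span* of a unit square is the set of path edges between the smallest and the largest label of its corners. A nonempty set $E$ of path edges is *closed* if every $e\in E$ is a side of some unit square whose span is contained in $E$. For example, the three edges of a U-turn form a closed set. We need paths all of whose closed sets are large.

A *brick* is a set $(4i,4j,2k)+\{0,1,2,3\}^2\times\{0,1\}$. The bricks with a given $k$ form a *slab*. East and north are the directions of increasing $x$ and $y$. Writing $xyz$ for coordinates within a brick, we partition each brick into two cycles:

$$(4)\qquad\begin{aligned}&110,100,200,300,301,311,321,221,220,230,130,030,031,021,011,111;\\ &210,310,320,330,331,231,131,121,120,020,010,000,001,101,201,211.\end{aligned}$$

For even $k$ the first cycle is red and the second is blue. For odd $k$ the colors are exchanged. With $x$ increasing to the right and $y$ upwards, the layers $z=0$ and $z=1$ of a brick with even $k$ are

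$$(5)\qquad\begin{matrix}R&R&R&B\\B&B&R&B\\B&R&B&B\\B&R&R&R\end{matrix}\qquad\qquad\begin{matrix}R&B&B&B\\R&B&R&R\\R&R&B&R\\B&B&B&R\end{matrix}$$

A point is a *port* if exactly one of its local coordinates $x,y$ lies in $\{1,2\}$. On each of the four vertical sides of a brick, each cycle has one edge that joins two ports. We call it a *port edge*.

We use two unions of bricks:

$$(6)\qquad\begin{aligned}D_1&=[0,4a-1]\times[0,4b-1]\times[0,2c-1],\\ D_2&=\big([0,12a-1]\times[0,12b-1]\times[0,4c+1]\big)\setminus\{x<8a,\ y<8b,\ z\ge2\}.\end{aligned}$$

Within either domain, bricks are *linked* in two ways:

- Neighboring bricks in a slab are linked. By (5), their facing port edges form one red pair and one blue pair.
- Consecutive bricks in the north-east corner column are linked. The upper east port edge of the lower brick has the same color as the lower east port edge of the upper brick. The corresponding north port edges have the other color.

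Each such pair consists of two opposite sides of a unit square, and no port edge belongs to two links. Replacing the pair by the other two sides of the square merges two distinct cycles into one, which is a standard device for grid graphs. If we do this for all links of a spanning tree, the domain is partitioned into one red cycle and one blue cycle.

In $D_1$, choose a spanning tree in which the brick with origin $(0,4,0)$ is a leaf attached to its north neighbor. In $D_2$, choose one in which the brick with origin $(0,8,0)$ is a leaf attached to its east neighbor. Such trees exist because the remaining bricks are connected by links.

We open both cycles in the leaf brick and join them by an edge $J$, marked by a bar below. In the local coordinates of the leaf brick, the resulting paths are

$$(7)\qquad\begin{aligned}P_1:\ &(1,1,-1),110,111,011,021,031,030,130,\mathcal R,230,220,221,321,311,301,300,200,100\ \big|\\&000,010,020,120,121,131,\mathcal B,231,331,330,320,310,210,211,201,101,001,(-1,0,1);\end{aligned}$$

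$$(8)\qquad\begin{aligned}P_2:\ &(2,2,2),221,321,\mathcal R,311,301,300,200,100,110,111,011,021,031,030,130,230,220\ \big|\\&320,\mathcal B,310,210,211,201,101,001,000,010,020,120,121,131,231,331,330,(3,3,-1).\end{aligned}$$

Here $\mathcal R$ and $\mathcal B$ are excursions through all red points and all blue points of the other bricks.

**Lemma 2** *Give $P_1$ any labeling. Give $P_2$ the labeling in which only $v_0$ has label $0$. For either path, every closed set has at least $16(abc-1)$ edges.*

### 3.3 The frozen configurations

Let $H=[-1,12a]\times[-1,12b]\times[-1,4c+2]$. With each $(x,y,z)\in\mathbb Z^3$ associate the *coarse cube* of side 2 centered at $(2x,2y,2z+3)$. The coarse cubes of $D_1$ are called *rooms*. They fill the box

$$K=[-1,8a-1]\times[-1,8b-1]\times[2,4c+2]$$

in a corner of $H$. The closure of $H\setminus K$ is the *chamber*. It is a ball, and its interior lattice points are exactly $D_2$.

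Number the rooms $1,\dots,M$ along $P_1$. Give the chamber the number $0$ and the exterior of $H$ the number $M+1$. These two regions contain the coarse cubes of the first and last point of $P_1$, respectively.

Each edge of $P_1$ corresponds to a $2\times2$ square between consecutively numbered regions. We call this square a *door* and its boundary a *rim*. The first door has center $(2,10,2)$, and the last has center $(-1,8,5)$.

The *house* $W$ is the union of the boundaries of the rooms and the chamber, with the relative interiors of the doors removed. It is contractible. Indeed, $H$ deformation retracts onto $W$ by emptying the regions $M,M-1,\dots,0$ in turn through their doors. Let $W'$ be the mirror image of $W$ in the plane $x=-3/2$.

The *thread* is the lattice path formed as follows:

1. Start at $(3,11,-1)\in W$ and follow $P_2$ backwards to $(2,10,2)$.
2. Pass through the centers of all rooms and doors, in order, to $(-1,8,5)$.
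3. Step to $(-2,8,5)$ and follow the mirror image of parts 1 and 2 backwards to $W'$.

The thread meets the houses only at its two ends, so

$$(9)\qquad A=W\cup\text{thread}\cup W'$$

is a contractible complex. It contains every vertex of its bounding box and no cube. The box has sides $24a+3$, $12b+1$ and $4c+3$, which gives the image size (3). These are the configurations of Theorem 1.

### 3.4 An algorithm with exchanges

Let $\mathcal P$ be the set of unordered pairs of cells in the image of the following types:

- a cell and one of its faces of codimension one,
- two sides of a unit square,
- two unit squares with a common side.

Each pair fits in a window of $3\times3\times1$ voxels. To *flip* a cell is to change its color. Flips of the first type include the elementary collapses and expansions. The other two types allow one cell to be exchanged for another.

Let $U$ be any real energy function on $\Omega_c$.

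**Algorithm 1** *Start from any $X(1)\in\Omega_c$. At iteration $s$, with $X(s)=X$:*

1. *Draw a pair uniformly from $\mathcal P$, and flip both its cells to obtain $Y$.*
2. *If $Y\in\Omega_c$, put $X(s+1)=Y$ with probability $\min\{1,e^{-(U(Y)-U(X))/T(s)}\}$.*
3. *In all other cases put $X(s+1)=X$.*

By Lemma 1(a), the test in step 2 can be made in time $O(N)$.

**Theorem 2** *Let the image have odd side lengths, the shortest being $n\ge3$.*

1. *Any two members of $\Omega_c$ are joined within $\Omega_c$ by at most $4nN$ flips of pairs in $\mathcal P$.*
2. *If $T(s)=1$, the law of $X(s)$ converges to the distribution on $\Omega_c$ proportional to $e^{-U}$.*
3. *If $T(s)=\gamma/\log(s+1)$ with $\gamma>\max U-\min U$, the probability that $X(s)$ minimizes $U$ tends to one.*

In particular, the balls of Theorem 1 can be reduced to a single voxel by changing two voxels at a time. The proof combines the exchange property of spanning trees with an erosion of corners in a fixed direction, an idea familiar from Toom's rule [17].

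## 4 Applications

Consider first the region-based Gaussian likelihood of [15], with mean 1 inside the object, mean 0 outside, and variance $\eta^2$. Let $\pi$ be any positive prior on $\Omega$. Let the data $z$ be the indicator function of a ball $A$ from Theorem 1. Then

$$(10)\qquad p(x\mid z)\propto\pi(x)\,e^{-|x\triangle A|/(2\eta^2)},$$

so $p(A\mid z)\to1$ as $\eta\to0$.

Yet an algorithm on $\Omega$ whose changes are one-sided and of size at most $abc$ never visits $A$ unless it starts there. This holds for every rule for moving the position node, every acceptance rule and every cooling schedule. For a $247\times243\times247$ image, changes of 1500 voxels are not enough. Storvik's theorems are not contradicted, since it is their irreducibility hypothesis that fails.

Consider next an image of arbitrary size, and regard its voxels as the unit cubes of the lattice. Every voxel ball, together with its faces, is then a contractible complex. Extend the posterior energy in any way from the balls to all contractible complexes, and run Algorithm 1 with $T=1$. By Theorem 2 and the ergodic theorem, averages over those iterations at which the state is a ball converge almost surely to the exact posterior expectations. The chain uses about eight times as many cells as there are voxels, and the object is contractible throughout.

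## 5 Summary and discussion

For the image sizes (3), one-sided changes connect the three-dimensional configuration space only if their size may be of the order of the whole image. This is true both for voxel balls and for contractible complexes. For complexes, local changes of two cells suffice once exchanges are allowed.

We have not optimized the constant in Theorem 1 or treated other image sizes. The examples extend to the boundary of the image, so they say nothing about the unbounded lattice. Theorem 2 gives no useful bound on the mixing time, and it concerns $\Omega_c$ only. We do not know whether two-sided changes of bounded size connect all of $\Omega$.

## A Proofs

**Proof of Lemma 1:** (a) Let $V$ be the union of the voxels of $X$. The eight voxels at a voxel corner are the cells between a vertex and a cube, and the black ones among them are closed under taking faces. Near that corner, $\partial V$ is therefore a graph over the plane perpendicular to a diagonal. Hence $V$ is a polyhedral 3-manifold with boundary.

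Consider the piecewise linear map of $\mathbb R$ that sends $[m-\frac14,m+\frac14]$ to $m$ for each integer $m$ and is linear in between. Applied in each coordinate, it sends the voxel of a cell onto that cell. The straight-line homotopy from the identity preserves both $V$ and $X$, so $X\subset V$ is a homotopy equivalence.

The components of $G_b$ correspond to those of $X$, and the components of $G_w$ to those of $\mathbb R^3\setminus X$. By Alexander duality [8], these graphs have $b_0(X)$ and $b_2(X)+1$ components, where the $b_i$ are Betti numbers. Thus (iii) implies (i), and (i) implies (ii).

Under (ii), $V$ and its complement are connected. So $\partial V$ is a connected surface of Euler characteristic $2\chi(X)=2$, that is, a sphere. A polyhedral sphere in $\mathbb R^3$ bounds a ball (Alexander [1]), which gives (iii).

(b) The cells between $\sigma$ and $\tau$ are exactly the voxels containing the midpoint of their two barycenters. Both the ball and the closure of its complement are manifolds with boundary. So the voxels of either color at that point are connected through faces. ∎

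**Proof of Lemma 2:** We use two properties of the construction.

*(P1) A unit square whose corners are all red or all blue has only ports as corners.*

For horizontal squares this is read off from (5), extended periodically. The two layers of a slab agree in color exactly at the non-ports, and adjacent non-ports of a layer have different colors. So no vertical square within a slab has a single color. Adjacent layers of different slabs agree exactly at the ports. This proves (P1).

*(P2) On the merged red and blue cycles, every port has a neighbor that is not a port.*

This holds in (4), and merging replaces only edges between ports.

Let $I$ be a maximal run of consecutive edges in a closed set. The span of a square with side $e$ is a run containing $e$, so $I$ is itself closed. For each edge of $I$, fix a square with that side whose span lies in $I$.

*Step 1: $J\in I$.* All red points precede all blue points. Hence any square with corners of both colors in $D$ has $J$ in its span.

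Suppose that $I$ contains the last edge. In both paths, $v_{M-1},v_M,v_{M+1}$ are collinear, $v_M$ is not a port, and all four squares with side $v_{M-1}v_M$ have their corners in $D$. The square fixed for the last edge therefore has a corner in $D$ other than $v_M$, so $v_{M-1}v_M\in I$. By (P1), the square fixed for that edge has both colors. Thus $J\in I$.

The same argument applies if $I$ contains the first edge of $P_1$. Any square on the first edge of $P_2$ has the labels $0$ and $M+1$, and so spans the whole path.

Suppose finally that $I$ contains neither end edge. Then all the fixed squares have their corners in $D$, and $I$ has at least three edges. If $J\notin I$, each fixed square has a single color, so all vertices of $I$ are ports by (P1). But $I$ is then an arc of one of the two cycles, which contradicts (P2).

*Step 2: $I$ contains an excursion.* Call a point *far* if it lies outside $D$, or is listed before $\mathcal R$, or is listed after $\mathcal B$. Since $J\in I$, it is enough to find a fixed square with a far corner.

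For $P_2$, the edge $J$ joins $220$ to $320$. Its squares in the directions $+y,-y,+z$ contain the far points $330,310,221$, respectively. Its square in the direction $-z$ leaves $D_2$.

For $P_1$, the edge $J$ joins $100$ to $000$. Its squares in the directions $+y,+z$ contain the far points $110,001$, and its square in the direction $-z$ leaves $D_1$. The remaining square contains the red point $(1,-1,0)$, which lies on $\mathcal R$. If that square is the fixed one, then $I$ contains the edge from $230$ to $220$. The squares of this edge in the directions $-x,+x,+z$ contain the far points $130,330,231$, and its fourth square leaves $D_1$.

Each domain has at least $abc$ bricks. An excursion therefore has at least $16(abc-1)$ points, and $I$ has at least that many edges. ∎

**Proof of Theorem 1:** Let $A$ be given by (9). By Lemma 1, $A\in\Omega$. Let $A'\in\Omega$ be obtained from $A$ by a one-sided change. We do not assume that $A'$ is a complex.

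We regard a chain of face-adjacent voxels as the polygon through their centers. Since the ball $A'$ is contractible,

$$(11)\qquad\text{a closed curve in } A' \text{ and a closed curve outside } A' \text{ have linking number } 0.$$

*Case 1: $A'\subsetneq A$.* If only interior cells of the thread were removed, the two houses would not be joined by a chain of face-adjacent black voxels. This is impossible in a ball. By symmetry, we may assume that a cell of $W$ is removed.

Call a door of $W$ *broken* if some vertex or edge of its rim is removed.

*Claim.* Let $\sigma\in W$ be removed, and let $C,C'$ be unit cubes containing $\sigma$, in the regions numbered $i<j$. Then all doors between regions $i$ and $j$ are broken.

Suppose that such a door $d$ is not broken, so that its rim lies in $A'$. The cells $C,\sigma,C'$ are white for $A'$. By Lemma 1(b), a white chain joins $C$ to $C'$ through cells containing $\sigma$. This chain misses $d$, since otherwise $\sigma$ would lie in $W\cap d$, which is the rim.

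Return from $C'$ to $C$ along a curve in general position in the complement of the ball $A$. That complement is connected and disjoint from $A'$. The curve avoids $W$, so it changes region only through doors, and it crosses $d$ an odd number of times. We obtain a closed curve outside $A'$ whose linking number with the rim is odd. This contradicts (11) and proves the claim.

Every cell of $W$ is contained in unit cubes from two different regions. So some door is broken.

Now let $d$ be any broken door, and let $\sigma$ be a removed cell on one of its sides. The four coarse cubes around that side correspond to the corners of a unit square, one side of which is the edge of $P_1$ belonging to $d$. Each of these coarse cubes touches $K$, so it is a room, or lies in the chamber, or lies in the exterior of $H$. Each also contains a unit cube having $\sigma$ as a face.

Label the lattice points whose coarse cubes touch $K$ by their region numbers, and all other lattice points by $0$. This is a labeling for $P_1$. By the claim, the span of the square just described consists of broken doors. The broken doors thus form a closed set, and by Lemma 2 there are at least $16(abc-1)$ of them. A cell lies in at most 12 rims, so

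$$(12)\qquad |A\triangle A'|\ge\tfrac43(abc-1)>abc.$$

*Case 2: $A'\supsetneq A$.* Label the vertices of the thread in order. Give all vertices of a house the label of the end of the thread that lies in it. Every vertex in the image now has a label.

Call a thread edge $e$ *touched* if $A'$ contains one of the eight cells that properly contain $e$. None of these cells is in $A$.

*Claim.* If $\sigma\in A'\setminus A$ has vertices $p$ and $q$, then all thread edges between the labels of $p$ and $q$ are touched.

Suppose that such an edge $e$ is not touched. Then $e$ is not a face of $\sigma$. Let $\Delta$ be the axis-parallel unit square perpendicular to $e$ and centered at its midpoint. Its boundary is the chain through the eight cells properly containing $e$, and so lies outside $A'$.

By Lemma 1(b), a black chain joins $p$ to $q$ through faces of $\sigma$. It misses $\Delta$, because $\Delta$ meets only cells that contain $e$. Return from $q$ to $p$ along edges of $A$. This route uses $e$ an odd number of times and meets $\Delta$ nowhere else. Again (11) is contradicted, which proves the claim.

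We next check that some edge is touched. An added cell $\sigma$ has at least two vertices, since $A$ contains all vertices of the image. If $\sigma\subset H$, then $\sigma\notin W$ implies that one of its vertices is a room center, a door center or a point of $D_2$. Such a vertex shares its label with no other vertex. The same holds in the mirror image of $H$. Any other cell has vertices on both sides of the mirror plane. In every case $\sigma$ has two different labels, so the claim gives a touched edge.

The claim also shows that each touched edge is a side of a square all of whose span, taken along the thread, is touched. By symmetry, assume that a touched edge has an endpoint in $H$. There are two possibilities.

- Some touched edge has an endpoint at the center of a door of $W$. It is perpendicular to that door, so each of its squares has a corner on the rim, and thus in $W$. Hence all of $P_2$ is touched.
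- Otherwise, the touched edges in $H$ are edges of $P_2$ other than the first. The corners of their squares lie in $D_2$, in $W$, or at the first point of $P_2$. These edges therefore form a closed set for $P_2$ with the labeling of Lemma 2.

In both cases at least $16(abc-1)$ edges are touched. A cell has at most 12 edges, so (12) holds again.

*Counting.* For $a,b,c\ge3$,

$$N\le\tfrac{151}{3}\cdot25\cdot\tfrac{31}{3}\,abc<14000\,abc.$$

In each of the $2c$ upper slabs of $D_2$, we obtain a spanning tree by linking every brick except the north-east one to either its east or its north neighbor. Both choices are available for $5ab-3a-3b+1\ge ab$ bricks per slab. The thread determines the tree, since it passes directly between two bricks exactly when they are joined in the tree. This gives at least $2^{abc}$ different configurations.

*Upper bound.* A ball with at most $N/2$ voxels can be changed to one of its voxels in one step. Any other ball can be changed to the full image in one step. The full image is reduced to a voxel through boxes, by removing one layer at a time. Finally, adjacent single voxels are joined through their union. All these changes are one-sided and of size at most $N/2$. ∎

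**Proof of Theorem 2:** Represent each cell by twice its barycenter, so that its dimension is its number of odd coordinates. Let $e_1,e_2,e_3$ be the unit vectors, and put $e_S=\sum_{i\in S}e_i$ and $\mathbf 1=(1,1,1)$. A *move* is a flip of a pair in $\mathcal P$ that stays in $\Omega_c$.

Translation by $\mathbf 1$ reverses inclusion of cells. It turns the white cells into a complex whose graph of vertices and edges is $G_w$. Collapses of this dual complex are expansions of $X$, and conversely. We can therefore treat the two colors together.

A *node* is a black vertex or a white cube. A node $u$ is a *corner* if $u-e_1$, $u-e_2$ and $u-e_3$ all have the opposite color. Every corner lies in the image, since a cube outside it has at most one black square as a face.

For a corner $u$, all cells incident with $u$ and of its color have the form $u+e_S$. Put

$$L(u)=\{S\subset\{1,2,3\}:\ u+e_S\text{ has the color of }u\}.$$

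This family is closed under taking subsets. Call $u$ *blocked* if $L(u)$ consists of exactly the proper subsets of $\{1,2,3\}$.

*Step 1: If $X$ is not a single vertex, an unblocked corner $u$ can be flipped by at most five moves that alter only cells in $u+\{0,1,2\}^3$.*

Let $G$ be the graph, $G_b$ or $G_w$, of the color of $u$. It is connected and has more than one node, so $L(u)$ contains a singleton. Suppose that $L(u)$ contains distinct singletons $\{i\}$ and $\{j\}$, and no pair containing $i$. Put

$$p=u+2e_i,\qquad q=u+2e_j,\qquad w=u+2e_i+2e_j.$$

Then $p$ and $q$ are nodes of $G$. If $w$ is not, flip $w$ together with $q+e_i$. This is an elementary expansion or collapse, and it attaches $w$ to $q$ in $G$.

Flipping $u+e_i$ alone would now give a complex with $\chi=2$, without altering the graph of the other color. Since $\chi=b_0-b_1+b_2$, this flip would disconnect $G$. So the edge $up$ of $G$ is a bridge, with $p$ on one side and $u,q$ on the other.

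One of the lattice connections $pw$ and $wq$ joins the two sides, and is therefore absent from $G$. Flip its cell together with $u+e_i$. This pair belongs to $\mathcal P$. The result is a complex with both graphs connected and $\chi=1$, so it is contractible by Lemma 1(a).

All cells made black lie in the image. If $u$ is a vertex, they lie in the square spanned by $u,p,q$. If $u$ is a cube, the only such cell is a face of $u$. The effect on $L(u)$ is to delete $\{i\}$.

Repeat this as long as possible. The singletons and pairs of $L(u)$ then form a connected graph on at most three points. As $u$ is not blocked, $L(u)$ is a point, an edge, a path of two edges, or a full triangle. In each case there is an $i$ such that $S\in L(u)$ implies $S\cup\{i\}\in L(u)$.

Flip the pairs $\{u+e_S,\ u+e_{S\cup\{i\}}\}$, for $S\in L(u)$ with $i\notin S$, in order of decreasing $|S|$. Each flip is an elementary collapse of $X$ or of the dual complex, and the last one flips $u$. The largest number of moves is $2+2+1=5$, which can occur when $L(u)$ starts as three isolated points.

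*Step 2: Reduction to a vertex.* Assume that $X$ is not a single vertex, and let $u_0$ be its lexicographically first vertex. Then $u_0$ is a corner.

If $u_j$ is a blocked corner, then $u_{j+1}=u_j+\mathbf 1$ is a corner of the opposite color. Since corners lie in the image, this sequence reaches an unblocked corner $u_m$ with $m<n$.

Flip $u_m$ by Step 1. Among the cells incident with $u_0,\dots,u_{m-1}$, only $u_m$ is altered. If $m>0$, then $L(u_{m-1})$ is now the full triangle, so $u_{m-1}$ can be flipped in turn. Continuing down to $u_0$ takes at most $5n$ moves in all. Every altered cell is coordinatewise at least $u_0$, so the first vertex of $X$ has strictly increased in the lexicographic order.

The box has $\nu\le(2/3)^3N$ vertices. Hence at most $5n\nu$ moves reduce $X$ to a vertex. A single vertex is moved along an edge by one expansion and one collapse. Any two configurations are thus joined by at most $(10n+2)\nu\le4nN$ moves. This proves part 1.

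*Step 3: Convergence.* The proposal matrix is symmetric, and it is irreducible by part 1. At a single vertex some proposals are illegal, so the chain is aperiodic. For $T=1$, the Metropolis rule [13] gives detailed balance with respect to $e^{-U}$. This proves part 2.

For simulated annealing [5, 9] we use the theorem of Hajek [7] in the following form. Suppose that the proposal matrix on a finite set is symmetric and irreducible, and that $T(s)$ decreases to zero. Then the probability of being at a global minimum tends to one provided that

$$\sum_s e^{-d^*/T(s)}=\infty,$$

where $d^*$ is the largest depth of a local minimum that is not global. Here $d^*\le\max U-\min U<\gamma$, so the sum is at least $\sum_s(s+1)^{-1}=\infty$. This proves part 3. ∎
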